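\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage[inline]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Alive}{\mathit{Alive}}
\newcommand{\Refuted}{\mathit{Refuted}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\tc}{\mathtt{c}}
\newcommand{\tsh}{\mathtt{s}}
\newcommand{\tp}{\mathtt{p}}
\newcommand{\tq}{\mathtt{q}}
\newcommand{\tx}{\mathtt{x}}
\newcommand{\blank}{{\diamond}}
\newcommand{\upl}{{\uparrow}}
\newcommand{\dnl}{{\downarrow}}
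\newcommand{\fin}{{\dashv}}

\title{Lower Bounds for Active Learning of Sequential Transducers
with Side Information about Inputs and Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Berthon, Boiret, P\'erez and Raskin showed that a student who knows a regular
upper bound on the domain of a subsequential transduction can learn it with $n$
equivalence queries, if some $n$-state transducer is correct within the bound.
They asked about upper bounds on input-output pairs. We study this question with
unlimited membership queries and with conjectures of any size, which are
intersected with the bound. The guarantee extends to recognizable relations and
fails for synchronous ones. We construct a single letter-to-letter regular
relation under which every deterministic algorithm needs $n!\,(L+1)^n$
equivalence queries on some finite target given by an $n$-state transducer that
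writes at most $L$ letters per step. This holds for all $n\ge1$ and all $L$ above
a constant. Randomized algorithms that succeed with probability one need
$\Omega(n\log(nL))$ queries in expectation. Hence no algorithm has a guarantee in
terms of $n$ alone. For fixed alphabets and any decidable relation we prove the
matching bounds $(nL)^{O(n)}$ and $O(n\log(nL))$, and we show that $O(n)$ queries
suffice for a student that need not be computable.
\end{abstract}

\section{Introduction}

In active learning, a student identifies an unknown automaton~\cite{angluin} or
transducer~\cite{vilar} by asking membership and equivalence queries. Equivalence
queries are the hard ones to answer in practice, and one hopes to need fewer of
them when something is known about the target. Berthon, Boiret, P\'erez and
Raskin~\cite{bbpr} obtain such a saving when the student knows a regular language
$\Up$ that contains the domain of a transduction $\tau$. If an $n$-state
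subsequential transducer coincides with $\tau$ on $\Up$, their algorithm asks at
most $n$ equivalence queries. The bound depends neither on $\Up$ nor on the
lengths of the outputs.

Their paper ends with two questions. The second concerns upper bounds that cut out
a part of $\Sigma^*\times\Gamma^*$, and not only of $\Sigma^*$. We formalize it in
the direct way: the student knows a relation $R\supseteq\tau$ and looks for a
transducer $\calM$ with $\sem\calM\cap R=\tau$. The case $R=\Up\times\Gamma^*$ is
the setting of~\cite{bbpr}. The extension is natural for the games that motivate
that work, since an assumption about an opponent usually relates the opponent's
moves to our own. Such an assumption is typically a finite automaton that reads
one input letter and one output letter at a time.

We show that this amount of side information is already enough to make any
guarantee in terms of $n$ impossible for an algorithm, and we determine the
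guarantees that take its place.

\subsubsection*{Related work.}
Other forms of graybox learning use teachers with ``don't know''
answers~\cite{leucker,laumen}, a known component of a composition~\cite{abel},
known erroneous inputs~\cite{kjr}, or rewriting rules~\cite{fica}.
In~\cite{bloem}, a machine is learned inside an input-output specification, but
that specification is unknown to the student. We know of no earlier bounds for
transducers intersected with a known relation. For automata, equivalence queries
can be traded for membership queries, and the known lower bounds quantify this
trade-off~\cite{bdgw,bghm,kgv}. Our lower bounds hold however many membership
queries are asked.

The closest phenomenon that we know of comes from inductive inference.
Freivalds, B\=arzdi\c{n}\v{s} and Podnieks~\cite{fbp} show that, for some computable
numberings of total functions, finding an index of the $N$-th function takes a
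number of mind changes linear in $N$. They also study probabilistic strategies, for
which the bounds are logarithmic. Our final diagonal argument, which discards one
possible target at a time and yields a harmonic sum in the randomized case,
belongs to that tradition. Gaps between computable and arbitrary learners are
also known in online learning~\cite{hasrati}. In those results, the numbering or
the class is designed for the diagonalization. Here we choose only one finite
automaton. The student may propose any transducer, and may use that automaton for
its own ends. Most of our work goes into defeating such conjectures.

\subsubsection*{Contributions.}
Suppose that the target is given by a transducer with $n$ states and $k$ input
letters, whose transitions and final outputs have length at most $L$, where
$L\ge2$. We prove the following bounds on the number of equivalence queries.

\begin{center}\small
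\begin{tabular}{l|l|c|c}
Student & Relation & Always sufficient & Sometimes necessary\\ \hline\hline
deterministic algorithm & recognizable & $\lceil\log n\rceil+1$ & \\
deterministic, not computable & arbitrary & $kn+\lceil\log n\rceil+2$ & $k(n-1)+1$\\
randomized algorithm & decidable & $O(kn\log(nL))$ & $\ln\bigl(n!\,(L+1)^n\bigr)$\\
deterministic algorithm & decidable & $(nL)^{O(kn)}$ & $n!\,(L+1)^n$
\end{tabular}
\end{center}

The third row counts queries in expectation. The lower bound of the second row
holds for $k,n\ge2$, with the relation ``input and output have the same length''.
The last two lower bounds are our main result, Theorem~\ref{thm:main}. They hold
for one fixed letter-to-letter relation over fixed, large alphabets, for all
$n\ge 1$ and all $L$ above a constant. For that relation the optimal numbers of
queries are therefore $(nL)^{\Theta(n)}$ and $\Theta(n\log(nL))$. Thus coin tosses
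give an exponential saving, although running time is not limited at all. All our
lower bounds use finite targets, so the targets are themselves subsequential, as
they are in~\cite{bbpr}. Full proofs are in the appendix.

\section{Preliminaries}

A \emph{(subsequential) transducer} $\calM$ from $\Sigma^*$ to $\Gamma^*$ has a
finite set $Q$ of states, an initial state, an initial production in $\Gamma^*$, a
partial transition function $Q\times\Sigma\to Q\times\Gamma^*$, and a partial
final function $Q\to\Gamma^*$. We write transitions as $q\xrightarrow{a|w}q'$ and
values of the final function as $q\xrightarrow{w}\top$. We call both \emph{edges}.
If $u$ labels a path from the initial state to $\top$, then $\sem\calM(u)$ is the
initial production followed by the outputs along this path. Otherwise it is
undefined. We identify functions with their graphs. The \emph{width} of $\calM$ is
the largest length of the output of an edge.

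For words $u,v$ of equal length, $u\otimes v$ is the word of pairs
$(u_1,v_1)(u_2,v_2)\cdots$. A relation $R\subseteq\Sigma^*\times\Gamma^*$ is
\emph{letter-to-letter} if it relates only words of equal length and
$\{u\otimes v\mid(u,v)\in R\}$ is regular. These relations are closed under union,
inverse and concatenation. A relation is \emph{recognizable} if it is a finite
union of products of two regular languages. Both classes are contained in the
class of synchronous relations~\cite{fs}.

\paragraph{Assumptions.}
We write $k=|\Sigma|$. Bounds $L$ on the width are at least $2$, and $\log$ is in
base $2$. Transducers need not be trim.

\paragraph{Side information about inputs and outputs.}
Fix a relation $R$, known to the student. The \emph{cut} of $\calM$ is the partial
function $\sem\calM\cap R$. A \emph{target} is the cut of some transducer.

\begin{example}\label{ex:length}
Let $\Gamma=\{\tx\}$ and $R_==\{(u,\tx^{|u|})\mid u\in\Sigma^*\}$. Consider the
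transducer with empty initial production and edges
$q_0\xrightarrow{\tb|\varepsilon}q_0$ and $q_0\xrightarrow{\tx^j}\top$. Its cut is
the single pair $(\tb^j,\tx^j)$. A membership query reveals the final output only
if its length has been guessed.
\end{example}

\paragraph{Active learning.}
A \emph{teacher} for a target $\tau$ answers a membership query $u$ with $\tau(u)$,
or with $\bot$ if $u\notin\dom(\tau)$. An equivalence query consists of any
transducer $\calH$, the \emph{conjecture}. The answer is \emph{true} if the cut of
$\calH$ is $\tau$. Otherwise it is a word on which these two partial functions
differ. Learning ends at the first answer \emph{true}, and this query is counted.

A \emph{strategy} is any function, computable or not, that chooses the next query
from the previous answers. An \emph{algorithm} is a Turing machine that asks
queries. A \emph{randomized} algorithm may also toss fair coins. A student
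\emph{learns} $\tau$ if learning ends against every teacher for $\tau$, with
probability one in the randomized case.

\section{Learning transducers with relational side information}

We begin with what can be achieved. A \emph{table} $T$ is a finite set of words
whose membership queries have been answered. Its \emph{positive} words are those
in $\dom(\tau)$. As observed in~\cite{bbpr} for muted and open transitions, the
output of an edge that no positive word uses is not determined by the table. We
simply leave such edges out.

\begin{definition}[Shapes and candidates]
A \emph{shape} $\sigma$ is a transducer with states $\{1,\dots,n\}$, for some $n$,
in which the initial production is omitted and the output of each edge is replaced
by its length. Suppose that $\sigma$ accepts all positive words of $T$. An edge is
\emph{pinned} if one of these words uses it. A \emph{candidate} $\calC_T(\sigma)$
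is a transducer made of the states of $\sigma$ and its pinned edges, with outputs
of the prescribed lengths, whose cut agrees with $\tau$ on $T$. If $T$ has no
positive word, its initial production is $\varepsilon$. The shape is \emph{viable}
if it accepts all positive words and has a candidate.
\end{definition}

\begin{lemma}\label{lem:cand}
\begin{enumerate}[label=(\alph*)]
\item A viable shape has exactly one candidate. If $R$ is decidable, then viability
is decidable and the candidate is computable.
\item If $\tau$ is the cut of $\calM$, then the shape of $\calM$ is viable. Its
candidate implements the restriction of $\sem\calM$ to the words that use only
pinned edges.
\item If $T\subseteq T'$ and $\sigma$ is viable for $T'$, then it is viable for $T$.
If both tables pin the same edges, then $\calC_T(\sigma)=\calC_{T'}(\sigma)$.
\end{enumerate}
\end{lemma}

\paragraph{Separating all candidates.}
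The method of~\cite{bbpr} is to ask membership queries until all small candidates
are equivalent. Combined with doubling the number of states, in the spirit of the
trade-offs of~\cite{bdgw,bghm}, it gives the following.

\begin{theorem}\label{thm:strategy}
For every relation $R$, there is a strategy that learns the cut of every $n$-state
transducer with at most $kn+\lceil\log n\rceil+2$ equivalence queries. If $R$ is
recognizable, there is a deterministic algorithm that needs at most
$\lceil\log n\rceil+1\le n$. Neither is given $n$.
\end{theorem}

The term $kn$ is needed, because edges can be hidden as in
Example~\ref{ex:length}.

\begin{proposition}\label{prop:length}
Let $R=R_=$ and $k,n\ge2$. For every strategy, there are an $n$-state transducer
with finite cut and a teacher for this cut that force at least $k(n-1)+1$
equivalence queries.
\end{proposition}

\paragraph{Learning algorithm.}
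The strategy of Theorem~\ref{thm:strategy} has to know whether two candidates have
the same cut. Algorithm~\ref{alg} avoids this test. Code each shape in binary by
listing its number of states and its edges. The length $\|\sigma\|$ of the code is
at least the number of edges, and it is $O(kn\log(nL))$ for $n$ states and width at
most $L$. Let $p_T(\sigma)$ be the number of pinned edges. In line~3, the
deterministic version takes the viable shape whose code is first in
length-lexicographic order. The randomized version draws a viable shape with
probability proportional to $4^{-\|\sigma\|}2^{-p_T(\sigma)}$. This combines the
random choice of a consistent hypothesis, as in Maass~\cite{maass}, with
multiplicative weights~\cite{lw}.

\begin{algorithm}
\caption{LearnCut($R$)}\label{alg}
\begin{algorithmic}[1]
\State $T:=\varnothing$
\While{True}
  \State choose a viable shape $\sigma$
  \If{the equivalence query on $\calC_T(\sigma)$ returns a word $u$}
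     \State add to $T$ all words of length at most $|u|$
  \Else\ \Return $\calC_T(\sigma)$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $R$ be decidable, and let $\tau$ be the cut of an $n$-state transducer of width
at most $L$. Algorithm~\ref{alg} learns $\tau$ with $(nL)^{O(kn)}$ equivalence
queries in its deterministic version, and with $O(kn\log(nL))$ in expectation in
its randomized version.
\end{theorem}

The deterministic version is essentially an exhaustive search. Our main result
shows that neither version can be improved by much.

\begin{theorem}\label{thm:main}
There are alphabets $\Sigma,\Gamma$, a letter-to-letter relation $R_*$ and a
constant $L_0$ with the following property. Let $\calS$ be an algorithm that learns
all finite targets under $R_*$. Let $n\ge1$, $L\ge L_0$ and $N=n!\,(L+1)^n$. Then
there are an $n$-state transducer of width at most $L$ whose cut is finite, and a
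teacher for this cut, against which $\calS$ asks
\begin{enumerate}[label=(\roman*)]
\item at least $N$ equivalence queries if it is deterministic;
\item at least $\ln N$ equivalence queries in expectation if it is randomized.
\end{enumerate}
The initial production has length $O(\log(nL))$, with a constant that depends on
$\calS$. The bounds hold even if $\calS$ is given $n$ and $L$.
\end{theorem}

\begin{proof}[Sketch; see Appendix~\ref{app:main}]
We use $N$ transducers that differ in a secret $\theta$. Together with any of
them, $R_*$ can verify computations of a program, and the program simulates
$\calS$. When $\calS$ proposes $\calH$, the program issues two challenges $w_0,w_1$
and approves one response to each. All secrets give the same response to $w_0$,
and this response is approved. Their responses to $w_1$ are pairwise distinct, and
the program approves the response of $\calH$. Now $\calH$ either misses a word that
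belongs to all $N$ cuts, or accepts a pair that belongs to at most one. So $\calH$
is refuted at the price of one secret. The remaining secrets still have equal
cuts, and membership queries cannot separate them.\qed
\end{proof}

Two things could go wrong with this plan. A conjecture could recognize $w_1$ and
refuse to answer it. It could also shift its output, so that $R_*$ rejects the
answer to $w_1$ on its behalf. The next two sections rule out both.

\section{Challenges that a conjecture cannot tell apart}\label{sec:challenge}

Let $A=\{\ta,\tb,\tc,\tsh,\tp,\tq,\#\}$. A \emph{secret} is a pair
$\theta=(\pi,\lambda)$, where $\pi$ is a permutation of $\mathbb Z_n$ and
$\lambda\in\{0,\dots,L\}^{\mathbb Z_n}$. There are $N$ secrets. Each one defines
the following transitions from every state $r\in\mathbb Z_n$:
\begin{equation}\label{eq:secret}
\begin{gathered}
r\xrightarrow{\ta|\ta^{\lambda_r}}r,\qquad
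r\xrightarrow{\tb|\ta^{L-\lambda_r}}r,\qquad
r\xrightarrow{\#|\#}r,\qquad
r\xrightarrow{\tc|c_r}r,\\
r\xrightarrow{\tsh|\varepsilon}r+1,\qquad
r\xrightarrow{\tp|\varepsilon}\pi(r),\qquad
r\xrightarrow{\tq|\varepsilon}\pi^{-1}(r),
\end{gathered}
\end{equation}
where $c_0=\ta$ and $c_r=\varepsilon$ for $r\ne0$. For $w\in A^*$, let
$\out_\theta(w)\in A^*$ be the word written while reading $w$ from state $0$.

From now on we assume that conjectures have total transition functions. Adding a
non-final sink achieves this without changing the function implemented. An
\emph{anagram} of a word is a rearrangement of its letters.

\begin{lemma}\label{lem:challenge}
From $n$, $L$ and a conjecture $\calH$ with $\ell$ states, one can compute words
$w_0,w_1,z_0\in A^*$ with $|w_0|=|w_1|$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\out_\theta(w_0)=z_0$ for every secret $\theta$;
\item the map $\theta\mapsto\out_\theta(w_1)$ is injective;
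\item from any state of $\calH$, the words $w_0$ and $w_1$ lead to the same state.
The two outputs are either equal, or of the form $o\,o_0$ and $o\,o_1$, where
$|o|\ge\ell$ and $o_1$ is an anagram of $o_0$.
\end{enumerate}
\end{lemma}

\section{Encoding into a letter-to-letter relation}\label{sec:encoding}

\paragraph{Certificates.}
When a transducer has written more than it has read, the surplus behaves like a
queue: the transducer appends to it, and a letter-to-letter relation consumes it.
Queue automata simulate Turing machines~\cite{vollmar}. We use this classical fact
in the following form.

\begin{lemma}\label{lem:queue}
Let $S\subseteq\Omega^*\times\Omega^*$ be recursively enumerable, and let
$\$\notin\Omega$. There are alphabets $\Delta$ and
$\Lambda\supseteq\Omega\cup\{\$\}$, a regular language $K\subseteq\Delta^*$, and
morphisms $\pop,\push\colon\Delta^*\to\Lambda^*$, where $\pop$ maps letters to
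letters, with the following properties. Call $\alpha\in K$ a \emph{certificate} of
$(x,y)$ if $x\,\$\,\push(\alpha)=\pop(\alpha)\,y\,\$$.
\begin{enumerate}[label=(\alph*)]
\item Every pair in $S$ has at least one certificate, and only finitely many.
\item Let $x\in\Omega^*$ and $\alpha\in K$. If $\pop(\alpha)$ is a prefix of
$x\,\$\,\push(\alpha)\,v$ for some word $v$, then $\alpha$ is a certificate of some
pair $(x,y)\in S$.
\end{enumerate}
\end{lemma}

Take $\Omega=\{0,1,\blank\}\cup(A\times A)$. A \emph{form} is a word
$\blank^\ell(y_0\otimes y_1)$ with $y_0,y_1\in A^*$ of equal length. Let
$(\varphi_d)$ be a standard enumeration of the partial computable functions. Let
$\langle\cdots\rangle\in\{0,1\}^*$ be a standard injective coding of tuples of
integers, of length linear in their binary length. We apply Lemma~\ref{lem:queue}
to the two relations
\begin{align*}
S_1&=\bigl\{(\langle d,n,L\rangle,\ \langle d,n,L,i\rangle f)\bigm|
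      \text{$f$ is a form and }\varphi_d(n,L,i,1)=f\bigr\},\\
S_2&=\bigl\{(\langle d,n,L,i\rangle f,\ \varepsilon)\bigm|
      \text{$f$ is a form and }\varphi_d(n,L,i,2)=f\bigr\}.
\end{align*}
This gives languages $K_1,K_2$ over fresh disjoint alphabets $\Delta_1,\Delta_2$. We
write $\pop$ and $\push$ for the morphisms of both.

\paragraph{The relation.}
Let $+,-,\upl,\dnl,\fin$ be five new letters. Let $\Sigma=\Gamma$ consist of $A$ and
all letters introduced in this section. For $j\in\{1,2\}$, let
$R_j=\{(\alpha,\pop(\alpha))\mid\alpha\in K_j\}$. For $h\in\{0,1\}$, let $X_h$ be the
set of pairs
\[
\bigl(m\,\nu\,y_h\,\eta,\ \ m\,\blank^{|\nu|}(y_0\otimes y_1)\,\$\bigr),
\]
where $m\in\{0,1\}^*$, $\nu\in\{+,-\}^*$, $\eta\in\{\upl,\dnl\}$, and
$y_0,y_1\in A^*$ have equal length. All these relations are letter-to-letter, and
hence so is
\[
R_*=\bigcup_{h\in\{0,1\}}R_1\cdot X_h\cdot X_h^{-1}\cdot R_2\cdot\{(\fin,\$)\}.
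\]
The bit $h$ selects both a challenge and a response. It is not written anywhere in
the input, and the certificates do not depend on it. The parts $\nu$ and $\eta$ are
unconstrained. A conjecture has to copy them, and this will fix the position at
which it writes its response.

\paragraph{The targets.}
Fix $d,n,L$ and put $\kappa=\langle d,n,L\rangle$. The transducer $\calM_\theta$ has
states $\mathbb Z_n$, initial state $0$ and initial production $\kappa\,\$$. All
states are final, with output $\varepsilon$. On $A$ it has the
transitions~\eqref{eq:secret}. In addition, every state has loops that copy each
letter of $\Omega\cup\{+,-,\upl,\dnl,\$\}$, that write $\push(\delta)$ on each
$\delta\in\Delta_1\cup\Delta_2$, and that write $\varepsilon$ on $\fin$. Let
$L_0\ge2$ bound all the lengths $|\push(\delta)|$. For $L\ge L_0$, the width of
$\calM_\theta$ is at most $L$.

\begin{definition}[Session]
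A \emph{session} is a triple $(i,\alpha,\beta)$ such that, with
$m=\langle d,n,L,i\rangle$:
\begin{enumerate}
\item $\varphi_d(n,L,i,1)$ is a form $f=\blank^\ell(w_0\otimes w_1)$, and
$\alpha\in K_1$ is a certificate of $(\kappa,mf)$;
\item $\varphi_d(n,L,i,2)$ is a form $f'=\blank^\ell(z_0\otimes z_1)$ with the same
$\ell$, and $\beta\in K_2$ is a certificate of $(mf',\varepsilon)$.
\end{enumerate}
For $h\in\{0,1\}$, its \emph{pairs of type $h$} are the pairs of words
\begin{align*}
u_h(\nu,\eta)&=\alpha\cdot m\,\nu\,w_h\,\eta\cdot mf'\,\$\cdot\beta\,\fin,\\
v_h(\nu,\eta)&=\kappa\,\$\,\push(\alpha)\cdot m\,\nu\,z_h\,\eta\cdot mf'\,\$\cdot\push(\beta),
\end{align*}
where $\nu\in\{+,-\}^\ell$ and $\eta\in\{\upl,\dnl\}$.
\end{definition}

\begin{lemma}\label{lem:cut}
All pairs of all sessions belong to $R_*$. The cut of $\calM_\theta$ consists exactly
of the pairs of type $h$ of the sessions with $\out_\theta(w_h)=z_h$, for
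$h\in\{0,1\}$.
\end{lemma}

The last lemma is the core of the lower bound. The response $z_1$ has to be chosen
before the certificate $\beta$ exists, since $\beta$ certifies this very choice.

\begin{lemma}\label{lem:refute}
Let $\calH$ be a conjecture with $\ell$ states, and let $w_0,w_1,z_0$ be given by
Lemma~\ref{lem:challenge}. Suppose that
$\varphi_d(n,L,i,1)=f=\blank^\ell(w_0\otimes w_1)$ and that $\alpha$ is a certificate
of $(\kappa,\langle d,n,L,i\rangle f)$. From these data one can compute
$z_1\in A^{|z_0|}$ with the following property. If
$\varphi_d(n,L,i,2)=\blank^\ell(z_0\otimes z_1)$, then from any session
$(i,\alpha,\beta)$ one can compute a single word on which the cut of $\calH$ differs
from the cut of every $\calM_\theta$ with $\out_\theta(w_1)\neq z_1$.
\end{lemma}

\section{Conclusion}

The guarantee of~\cite{bbpr} carries over from bounds on the domain to recognizable
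relations. Under one letter-to-letter relation, no algorithm has a guarantee that
depends on the number of states alone, even when a single state suffices. Two
questions are left open:
\begin{enumerate*}[label=(\arabic*)]
\item The relation $R_*$ needs large alphabets, and our bounds for algorithms match
only when $k$ is fixed. What happens over two letters, and is the factor $k$ in
Theorem~\ref{thm:alg} necessary?
\item The construction relies on the hidden choice of $h$. Does the lower bound
persist when $R$ is the graph of a Mealy machine?
\end{enumerate*}

\clearpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:cand}}

\begin{proof}
(a) If $T$ has no positive word, the candidate has no edge and its initial
production is $\varepsilon$. Otherwise it must map each positive word $u$ to
$\tau(u)$. The lengths along the run of $u$ dictate how $\tau(u)$ splits into an
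initial production and outputs of edges. Every pinned edge lies on such a run, so
at most one transducer qualifies. If $R$ is decidable, we can build this transducer
and test its cut on $T$.

(b), (c) Take a transducer whose cut agrees with $\tau$ on $T$, and delete the edges
that no positive word of $T$ uses. The runs of the positive words are unchanged,
and the function can only shrink. So the cut still agrees with $\tau$ on $T$. If
there is no positive word, the function is now empty and we reset the initial
production to $\varepsilon$. Applied to $\calM$, this gives (b). Applied to
$\calC_{T'}(\sigma)$, it gives (c), because nothing is changed when both tables pin
the same edges.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:strategy}}

\begin{proof}
The strategy works in rounds $t=0,1,2,\dots$. Round $t$ considers the candidates of
the viable shapes with at most $2^t$ states. As long as two of them have different
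cuts, it adds to $T$ a word on which the cuts differ. If a candidate then remains,
it submits one and adds the counterexample to $T$.

\emph{Each round ends.} Suppose not. There are finitely many underlying automata
with at most $2^t$ states. As $T$ grows, each of them either rejects a positive word
at some point, or has a set of pinned edges that eventually stops growing. From then
on, by Lemma~\ref{lem:cand}(c), the set of candidates can only lose elements. This
set is finite, since each nonempty output of a candidate is a factor of a value
recorded in $T$. Each added word removes a candidate, because two cuts that differ on
it cannot both agree with $\tau$. This is a contradiction.

\emph{Counting queries.} Let $\tau$ be the cut of an $n$-state transducer $\calM$
with shape $\sigma^*$. In a round $t\ge\lceil\log n\rceil$, the conjecture has the
same cut as $\calC_T(\sigma^*)$. By Lemma~\ref{lem:cand}(b), a counterexample is then
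a word of $\dom(\tau)$ that uses an unpinned edge of $\calM$.

Let $e_q$ be the number of pinned edges that leave the state $q$ of $\calM$, and let
$D=\sum_q\max(e_q-1,0)$. Then $D$ never decreases, and $0\le D\le kn$. Suppose that
$T$ already has a positive word. The first unpinned edge on the run of the
counterexample leaves either the initial state or the target of a pinned transition.
Such a state has $e_q\ge1$, so $D$ increases. Hence at most $kn+1$ queries fail in
these rounds. The earlier rounds add at most $\lceil\log n\rceil$ queries, and the
successful query adds one.

\emph{Recognizable relations.} Let $R=\bigcup_jU_j\times V_j$, and let $\rho$ be the
product of the sizes of complete DFAs for all the $U_j$ and $V_j$. By running these
DFAs on the input and on the output, we turn a transducer with $n'$ states into a
transducer with $\rho n'$ states that implements its cut. Equivalence of transducers
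is decidable~\cite{schutz}, and a separating word can then be found by search. The
candidates of a round can be listed, because lengths on pinned edges are bounded by
the table and the other lengths are irrelevant. So the strategy is an algorithm.

Now let round $t$ begin by adding all words of length at most $\rho2^{t+1}$ to $T$. If
a word of $\dom(\tau)$ uses an edge of $\calM$, then so does a word of $\dom(\tau)$ of
length less than $2\rho n$: remove the loops of the product transducer before and
after that edge. In round $\lceil\log n\rceil$ all such edges are thus pinned. The cut
of $\calC_T(\sigma^*)$ is then $\tau$, and the query of this round succeeds.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:length}}

\begin{proof}
Let $\tb,\tc\in\Sigma$ be distinct. Take states $q_1,\dots,q_n$, with $q_1$ initial
and an empty initial production. The following edges are always present and have
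output $\varepsilon$: a loop on $\tb$ at $q_1$; a transition on $\tc$ from $q_i$ to
$q_{i+1}$ for $i\le n-2$; a loop on every letter at $q_n$; and a final edge at $q_n$.
This leaves $(k+1)(n-1)-(n-1)=k(n-1)$ places for an edge at $q_1,\dots,q_{n-1}$. Each
may receive an \emph{optional} edge to $q_n$, or to $\top$ in the case of a final edge,
with an output $\tx^j$ where $j\ge n$.

Every accepting run uses exactly one optional edge. Adding one with output $\tx^j$
therefore adds only words of length $j$ to the domain of the cut. Thanks to the loop at
$q_1$, it adds at least one. In particular, the cut is always finite.

The teacher starts with no optional edge and answers according to its current
transducer, with one exception. If a conjecture is correct and a place is still free,
the teacher fills it. It chooses $j\ge n$ larger than all earlier values of $j$ and
than the lengths of all input words exchanged so far. It returns a new word of the
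domain, of length $j$. This is a counterexample, and all earlier answers remain valid.
So all answers are valid for the last transducer, and $k(n-1)$ queries fail before one
can succeed.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Let $\sigma^*$ be the shape of the given transducer, and let
$b=\|\sigma^*\|=O(kn\log(nL))$. By Lemma~\ref{lem:cand}(b), $\sigma^*$ is always
viable. Lemma~\ref{lem:cand}(c) gives the following fact.
\begin{quote}
$(\ast)$ If the cut of $\calC_T(\sigma)$ differs from $\tau$ on a word of
$T'\supseteq T$, then either $\sigma$ is not viable for $T'$, or
$p_{T'}(\sigma)>p_T(\sigma)$.
\end{quote}

\emph{Deterministic version.} Only shapes with $\|\sigma\|\le b$ are chosen. There are
fewer than $2^{b+1}$ of them, and each has at most $b$ edges. By $(\ast)$, each is
chosen at most $b+1$ times. So there are at most $(b+1)2^{b+1}$ queries.

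\emph{Randomized version.} To draw a shape, pick $j\ge1$ with probability $2^{-j}$ and
then a uniform binary word of length $j$. If this word codes a viable shape $\sigma$,
keep it with probability $2^{-p_T(\sigma)}$. Repeat until a shape is kept.

Call $4^{-\|\sigma\|}2^{-p_T(\sigma)}$ the weight of a viable shape, and give the other
shapes weight $0$. Weights never increase. Let $W_t$ be the total weight after $t$
equivalence queries, with $W_t=0$ if learning has ended. Then $W_0\le1$. As long as
learning has not ended, $\sigma^*$ ensures that $W_t\ge8^{-b}$.

The \emph{rank} of a viable shape is the least length of a word on which the cut of its
candidate differs from $\tau$, or $\infty$ if there is none. Suppose that $\sigma$ is
drawn. If its rank is infinite, learning ends. Otherwise the counterexample is at least
as long as the rank, and all words up to that length enter $T$. In both cases, using
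$(\ast)$, every shape whose rank is at most that of $\sigma$ loses at least half of its
weight.

For two independent draws, the rank of the second is at most the rank of the first with
probability at least $1/2$. So in expectation these shapes carry at least half of the
total weight, and $\mathbb E[W_{t+1}]\le\frac34\mathbb E[W_t]$. By Markov's inequality,
more than $t$ queries are asked with probability at most $\min(1,8^b(3/4)^t)$. The sum
over $t$ is $O(b)$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:challenge}}

\begin{proof}
For a vector $t=(t_0,\dots,t_n)$ of positive integers, let
\[
E(t)=\bigl(\ta^{t_0}\tb^{t_n}\,\#\ \tp\ \tc^{t_0}\tsh\,\tc^{t_1}\tsh\cdots
\tc^{t_{n-1}}\tsh\ \tq\ \#\ \tsh\bigr)^n .
\]
Under~\eqref{eq:secret}, the factor in parentheses leads from $r$ to $r+1$, and its block
$\tc^{t_j}$ is read in state $\pi(r)+j$. The factor therefore writes
\[
\ta^{\lambda_rt_0+(L-\lambda_r)t_n}\,\#\,\ta^{t_j}\,\#,
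\qquad\text{where $0\le j<n$ and $j\equiv-\pi(r)\pmod n$.}
\]
So $E(t)$ leads from $0$ to $0$. If all entries of $t$ are equal, its output does not
depend on $\theta$. If they are pairwise distinct, its output determines every
$\lambda_r$ and every $\pi(r)$.

Let $P=\ell!$. Let $E$, $E_+$ and $E_-$ be the words $E(t)$ for $t_j=(n+1)P$, for
$t_j=(n+1+j)P$ and for $t_j=(n+1-j)P$, respectively. The first vector is the average of
the other two. Put
\[
w_0=E^{(\ell+1)P}\cdot E^{2P},\qquad
w_1=E^{(\ell+1)P}\cdot E_+E^{P-1}\,E_-E^{P-1}.
\]
Since $|E(t)|$ is an affine function of $t$, these words have equal length. The word
$z_0=\out_\theta(w_0)$ does not depend on $\theta$, which gives (a). In
$\out_\theta(w_1)$, a prefix independent of $\theta$ is followed by the $2n$ blocks of
$\out_\theta(E_+)$, each of which ends with $\#$. This gives (b).

We turn to (c). Every map $g$ from an $\ell$-element set to itself satisfies
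$g^{2P}=g^P$. So for every word $y$ and every state of $\calH$, the word $y^P$ leads to a
state at which $y^P$ is a loop. Hence the state reached by $y^{jP}$, for $j\ge1$, does not
depend on $j$, and the number of occurrences of each letter in the output is an affine
function of $j$. Apply this to the blocks of $E(t)$. For vectors $t$ of positive multiples
of $P$, and from a given state, the state reached by $E(t)$ does not depend on $t$, and the
letter counts of the output are affine functions of $t$.

Now start in any state $q$. Let $q'$ be the state reached by $E^P$, and let $\gamma$ be the
output of the loop $E^P$ at $q'$. The common prefix $E^{(\ell+1)P}$ leads to $q'$, and its
output $o$ ends with $\gamma^\ell$. The words $E_+E^{P-1}$ and $E_-E^{P-1}$ are also loops at
$q'$, so $w_0$ and $w_1$ both lead to $q'$. Since letter counts are affine, these two loops
together write an anagram $o_1$ of $o_0=\gamma^2$. If $\gamma=\varepsilon$, the outputs on
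$w_0$ and $w_1$ are equal. Otherwise $|o|\ge\ell$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:queue}}

\begin{proof}
Take a one-tape Turing machine that, on input $x$, guesses $y$, runs a deterministic
semi-decision procedure for $(x,y)\in S$, and on success halts with only $y$ on its tape.
It has one successful run for each pair of $S$, and no other.

We simulate it in the usual way by a finite control with a queue. Each transition removes
one letter from the head of the queue and appends a word. The queue initially holds
$x\,\$$. A \emph{pass} removes all letters up to and including $\$$. The first pass turns
$x$ into the initial configuration. Each later pass rewrites a configuration into a
successor, keeping a bounded number of letters in the control in order to update the cells
around the head. The last pass turns a successful configuration into $y$. Every transition
that removes $\$$ appends the letters still held in the control, followed by $\$$.

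Let $\Delta$ be the set of transitions, and let $\pop(\delta)$ and $\push(\delta)$ be the
letter removed and the word appended by $\delta$. Let $K$ be the set of paths from the
initial to the final control state. A path is a \emph{run} on $x$ if, starting with
$x\,\$$, each transition finds its letter at the head of the queue. After a run
$\delta_1\cdots\delta_j$, the content $\gamma_j$ of the queue satisfies
\[
x\,\$\,\push(\delta_1\cdots\delta_j)=\pop(\delta_1\cdots\delta_j)\,\gamma_j .
\]
It always contains $\$$, so it is not empty.

Let $\alpha=\delta_1\delta_2\cdots$ be as in (b), and suppose that a proper prefix
$\delta_1\cdots\delta_j$ is a run. The first letter of $\gamma_j$ is letter $j+1$ of
$x\,\$\,\push(\alpha)\,v$, which is $\pop(\delta_{j+1})$. So $\delta_1\cdots\delta_{j+1}$ is
a run too. By induction, $\alpha$ is a run. It ends with $y\,\$$ in the queue for some
$(x,y)\in S$, which proves (b). In particular, the certificates of $(x,y)$ are exactly the
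runs that simulate the successful run of the Turing machine for $(x,y)$. This
proves (a).\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
In a session, $\kappa\,\$\,\push(\alpha)=\pop(\alpha)\,mf\,\$$ and
$mf'\,\$\,\push(\beta)=\pop(\beta)\,\$$. So a pair of type $h$ factors as
\[
\begin{array}{rccccc}
u_h(\nu,\eta)=&\alpha&\ m\,\nu\,w_h\,\eta\ &mf'\,\$&\beta&\ \fin,\\
v_h(\nu,\eta)=&\ \pop(\alpha)\ &mf\,\$&\ m\,\nu\,z_h\,\eta\ &\ \pop(\beta)\ &\ \$.
\end{array}
\]
The five columns belong to $R_1$, $X_h$, $X_h^{-1}$, $R_2$ and $\{(\fin,\$)\}$. So the pair
is in $R_*$. All letters outside $A$ are read by loops of $\calM_\theta$, so $w_h$ is read
from state $0$, and
\begin{equation}\label{eq:value}
\sem{\calM_\theta}(u_h(\nu,\eta))=
\kappa\,\$\,\push(\alpha)\cdot m\,\nu\,\out_\theta(w_h)\,\eta\cdot mf'\,\$\cdot\push(\beta).
\end{equation}
This word equals $v_h(\nu,\eta)$ if and only if $\out_\theta(w_h)=z_h$. In that case the
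pair is in the cut.

Conversely, let $(u,v)$ be in the cut of $\calM_\theta$. By the definition of $R_*$,
\[
u=\alpha\,u'u''\beta\,\fin,\qquad v=\pop(\alpha)\,v'v''\pop(\beta)\,\$,
\]
where $\alpha\in K_1$, $\beta\in K_2$, and both $(u',v')$ and $(v'',u'')$ are in $X_h$ for
some $h$. Let $g$ be the word that $\calM_\theta$ writes on $u'$. Since $u''$ is copied,
\[
v=\kappa\,\$\,\push(\alpha)\,g\,u''\,\push(\beta).
\]
By Lemma~\ref{lem:queue}(b), $\alpha$ is a certificate of a pair $(\kappa,mf)\in S_1$. Here
$m=\langle d,n,L,i\rangle$ for some $i$, and $f=\varphi_d(n,L,i,1)$ is a form
$\blank^\ell(w_0\otimes w_1)$. Cancelling $\pop(\alpha)$ gives
\[
v'v''\pop(\beta)\,\$=mf\,\$\;g\,u''\,\push(\beta).
\]
Both $v'$ and $mf\,\$$ end at the first $\$$ of this word, so they are equal. Hence
$u'=m\,\nu\,w_h\,\eta$ with $|\nu|=\ell$, and $g=m\,\nu\,\out_\theta(w_h)\,\eta$.

In what remains, both $v''$ and $g$ end at the first letter from $\{\upl,\dnl\}$, so they are
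equal as well. Hence $u''=mf'\,\$$ for a form $f'=\blank^\ell(z_0\otimes z_1)$ with
$z_h=\out_\theta(w_h)$.

We are left with $\pop(\beta)\,\$=mf'\,\$\,\push(\beta)$. By Lemma~\ref{lem:queue}(b),
$\beta$ is a certificate of $(mf',\varepsilon)\in S_2$, so $f'=\varphi_d(n,L,i,2)$. Thus
$(i,\alpha,\beta)$ is a session, and $(u,v)$ is one of its pairs of type $h$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:refute}}

\begin{proof}
Let $m=\langle d,n,L,i\rangle$ and $G=\kappa\,\$\,\push(\alpha)\,m$. For a word $x$, let
$O(x)$ be what $\calH$ has written after reading $x$, including its initial production but
no final output.

\emph{Choice of $z_1$.} Since $2^\ell>\ell$, there are distinct
$\nu,\tilde\nu\in\{+,-\}^\ell$ such that $\alpha m\nu$ and $\alpha m\tilde\nu$ lead to the
same state of $\calH$. Let $O_h=O(\alpha m\nu w_h)$ for $h\in\{0,1\}$. By
Lemma~\ref{lem:challenge}(c), $|O_0|=|O_1|$. If there are $y_0,y_1,y\in A^*$ with
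\begin{equation}\label{eq:window}
O_0=G\nu y_0,\qquad O_1=G\nu y_1,\qquad z_0=y_0y,
\end{equation}
put $z_1=y_1y$. Otherwise put $z_1=z_0$. This choice does not involve $\beta$.

Now let $(i,\alpha,\beta)$ be a session as in the statement. Its pairs can be written
\[
u_h(\nu',\eta)=\alpha m\,\nu'w_h\eta\,U,\qquad v_h(\nu',\eta)=G\,\nu'z_h\eta\,V,
\]
where $U$ and $V$ do not depend on $h$, $\nu'$ or $\eta$. By Lemmas~\ref{lem:challenge}(a)
and~\ref{lem:cut}, the pairs of type $0$ are in the cut of every $\calM_\theta$. If
$\sem\calH$ misses one of them, we return its input word. So assume that $\sem\calH$ contains
all of them.

\emph{$\calH$ is not late.} After $\alpha m\nu$ and after $\alpha m\tilde\nu$, the transducer
is in the same state. So it writes the same word on the remaining input $w_0\upl U$, final
output included. This word is a common suffix of $v_0(\nu,\upl)$ and $v_0(\tilde\nu,\upl)$.
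These two words have equal length and differ at a position after $G$. Therefore
$|O(\alpha m\nu)|>|G|$.

\emph{$\calH$ is not early.} The word $O_0$ is a common prefix of $v_0(\nu,\upl)$ and
$v_0(\nu,\dnl)$. Therefore it is a prefix of $G\nu z_0$.

\emph{$\calH$ answers $w_1$ with $z_1$.} The words $\alpha m\nu w_0$ and $\alpha m\nu w_1$
lead to the same state. So $\sem\calH(u_1(\nu,\upl))$ is defined, and it is obtained from
$v_0(\nu,\upl)$ by replacing the prefix $O_0$ with $O_1$. We claim that the result is
$v_1(\nu,\upl)$.

If $O_0=O_1$, then $z_1=z_0$ whether or not~\eqref{eq:window} holds, and the claim follows.
Otherwise, Lemma~\ref{lem:challenge}(c) gives $O_h=O(\alpha m\nu)\,o\,o_h$, where
$|o|\ge\ell$ and $o_1$ is an anagram of $o_0$. The common prefix $O(\alpha m\nu)\,o$ is longer
than $G\nu$, and $O_0$ is a prefix of $G\nu z_0$. Hence $O_0=G\nu y_0$ for a prefix $y_0$ of
$z_0$, and $O_1=G\nu y_1$ for an anagram $y_1$ of $y_0$. In particular $y_1\in A^*$.
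So~\eqref{eq:window} holds, and the claim follows from the choice of $z_1$.

By Lemma~\ref{lem:cut}, the pair $(u_1(\nu,\upl),v_1(\nu,\upl))$ is in $R_*$. It is thus in the
cut of $\calH$. By~\eqref{eq:value}, it is not in $\sem{\calM_\theta}$ when
$\out_\theta(w_1)\ne z_1$. We return $u_1(\nu,\upl)$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We use $R_*$ and $L_0$ from Section~\ref{sec:encoding}. We view a deterministic algorithm as a
randomized one that ignores its coins. Put $\epsilon=1/(2N)$.

\paragraph{The adversary.}
We describe an effective procedure with input $(d,n,L)$. From time to time it \emph{publishes}
a form $f_{i,1}$ or $f_{i,2}$, each at most once. It keeps a set $\Alive$ of secrets, initially
all $N$. It also keeps a list $\Refuted$, initially empty, of conjectures with one word
attached to each. The cut of $\calM_\theta$ can be evaluated on any word, since $R_*$ is given
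by a finite automaton. For $r=N,N-1,\dots,2$, the procedure performs the following round, at
the start of which $|\Alive|=r$.

\begin{enumerate}
\item For $t=1,2,\dots$, simulate the first $t$ steps of $\calS$ on all sequences of coin
tosses, giving it $n$ and $L$ if it expects them. Answer a membership query with the common
value of the cuts of the $\calM_\theta$ with $\theta\in\Alive$. If these values are not all
equal, \emph{abort} the whole procedure. Answer a conjecture in $\Refuted$ with its attached
word. At any other conjecture $\calH$, stop the run and call it \emph{blocked at} $\calH$. Go
to step~2 at the first $t$ for which the blocked runs have probability at least $1-\epsilon$.

\item For each of the finitely many $\calH$ at which a run is blocked, do the following. Take
a fresh number $i$. Compute $\ell,w_0,w_1,z_0$ by Lemma~\ref{lem:challenge}, and publish
$f_{i,1}=\blank^\ell(w_0\otimes w_1)$. Search for a certificate $\alpha\in K_1$ of
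$(\kappa,\langle d,n,L,i\rangle f_{i,1})$, and compute $z_1$ by Lemma~\ref{lem:refute}. At most
one secret $\theta$ satisfies $\out_\theta(w_1)=z_1$. If it exists and is in $\Alive$,
\emph{charge} $\calH$ to it. Otherwise charge $\calH$ to the first element of $\Alive$.

\item Choose $\theta_r\in\Alive$ such that the runs blocked at conjectures charged to
$\theta_r$ have probability at least $(1-\epsilon)/r$. Remove $\theta_r$ from $\Alive$. For each
$\calH$ charged to $\theta_r$, with its data from step~2, publish
$f_{i,2}=\blank^\ell(z_0\otimes z_1)$ and search for a certificate $\beta\in K_2$ of
$(\langle d,n,L,i\rangle f_{i,2},\varepsilon)$. Add $\calH$ to $\Refuted$, with the word given by
Lemma~\ref{lem:refute}.
\end{enumerate}

Let $\psi(d,n,L,i,j)$ be the form $f_{i,j}$ published on input $(d,n,L)$, and let it be
undefined if there is none. The function $\psi$ is partial computable. By Kleene's recursion
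theorem~\cite{rogers}, there is a $d$ with $\varphi_d(n,L,i,j)=\psi(d,n,L,i,j)$ for all
arguments. We fix this $d$, which depends only on $\calS$. The initial production
$\langle d,n,L\rangle\,\$$ then has length $O(\log(nL))$.

\paragraph{Invariants.}
The published forms are now exactly the values of $\varphi_d(n,L,\cdot,\cdot)$. By
Lemma~\ref{lem:queue}(a), all searches for certificates succeed, so steps~2 and~3 always end.
Whenever step~1 starts, the following hold.
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item For each $i$ such that $f_{i,2}$ has been published, all $\theta\in\Alive$ satisfy
$\out_\theta(w_0)=z_0$ and $\out_\theta(w_1)\ne z_1$.
\item For each $\calH$ in $\Refuted$ and each $\theta\in\Alive$, the cuts of $\calH$ and
$\calM_\theta$ differ on the word attached to $\calH$.
\end{enumerate}
Indeed, (I1) follows from Lemma~\ref{lem:challenge}(a) and from the removal of $\theta_r$. Then
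(I2) follows from Lemma~\ref{lem:refute}.

\paragraph{Every round is completed.}
Suppose that step~1 of some round aborts or runs forever. Then nothing more is published, so
$\varphi_d(n,L,\cdot,\cdot)$ takes only the finitely many values published so far. By
Lemma~\ref{lem:queue}(a), there are finitely many sessions. By (I1) and Lemma~\ref{lem:cut}, all
$\calM_\theta$ with $\theta\in\Alive$ have the same finite cut $\tau'$, namely the set of all pairs
of type $0$. So the step does not abort.

By (I2), the answers used in the simulation extend to a teacher for $\tau'$. Against this teacher,
$\calS$ makes a correct conjecture with probability one. A correct conjecture is not in
$\Refuted$, so the simulated run is blocked at that point or earlier. The probability of being
blocked within $t$ steps thus tends to $1$, and the step ends. This is a contradiction.

\paragraph{Counting queries.}
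After the last round, one secret $\theta$ is left. Let $\tau$ be the cut of $\calM_\theta$. Only
finitely many forms have been published, so $\tau$ is finite by Lemmas~\ref{lem:queue}(a)
and~\ref{lem:cut}. Consider the teacher for $\tau$ that answers each conjecture in the final list
$\Refuted$ with its attached word, and every other wrong conjecture with its
length-lexicographically least counterexample. This teacher is valid because (I2) still holds after
the last round. It does not depend on the coins.

The secret $\theta$ was in $\Alive$ throughout, and attached words never change. So every run
simulated in any round is an initial part of the true run against this teacher with the same coins.
Let $B_r$ be the event that, in round $r$, the simulated run is blocked at a conjecture charged to
$\theta_r$. Then $\Pr[B_r]\ge(1-\epsilon)/r$. On $B_r$, the true run makes a wrong conjecture that
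entered $\Refuted$ in round $r$. Different rounds add different conjectures. With the final, correct
conjecture, the number of equivalence queries is therefore almost surely at least
\[
1+\sum_{r=2}^N\mathbf 1_{B_r}.
\]

If $\calS$ is deterministic, each $B_r$ has positive probability and is therefore certain. This
proves (i). In general, the expectation is at least
\[
1+(1-\epsilon)\sum_{r=2}^N\frac1r\ \ge\ \sum_{r=1}^N\frac1r-\epsilon N\ \ge\ \ln N,
\]
because $\sum_{r=1}^N1/r\ge\ln N+1/2$ and $\epsilon N=1/2$. This proves (ii).\qed
\end{proof}

\end{document}
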